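# Approximate Markov properties for covariance graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A graphical model is often accepted when none of its independences appears to be violated by much. We ask when this is justified. If every independence implied by a graph holds up to $\delta$ in total variation, must the distribution be close to one that satisfies them all exactly, with a bound that does not depend on the sizes of the finite state spaces? We answer this for all covariance graphs. Such a bound exists if and only if the complement of the graph has no induced odd hole, cap or sun. The bound is then at most of order $1/\log(1/\delta)$, and this order is attained whenever the complement has a hole of length at least six. The bound is linear in $\delta$ if and only if, in addition, the complement has neither such a hole nor a domino. Thus the chain of four nodes has a linear bound, the triangular prism only a logarithmic one, and the chain of five nodes none at all. The classification extends to regression graphs that have a chordal context graph and common regressors within each joint response.

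## 1 Introduction

Covariance graphs describe marginal independences among variables on an equal footing; see Cox and Wermuth (1993), Richardson (2003), Drton and Richardson (2008). In a regression graph, they describe each joint response given its past; see Wermuth and Sadeghi (2012).

Markov properties allow such a model to be checked one independence at a time. Sadeghi and Wermuth (2016), building on Sadeghi and Lauritzen (2014), proved that four pairwise properties of a regression graph are each equivalent to the global property for compositional graphoids. This reduces the list of statements to be checked, provided that they hold exactly.

Data can show at best that an independence holds nearly. To accept the model, one needs a further step: a distribution that nearly satisfies the independences should be near to a distribution in the model. For fixed finite state spaces this follows from compactness, but the bound may deteriorate as categories are refined. We call a graph *stable* if one bound serves for all finite state spaces. We grant the analyst every statement of the global property, so that no assumption of composition is needed, and a failure cannot be cured by a longer list of independences.

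Directed acyclic graphs are stable, since one can multiply the conditional distributions of the nodes given their parents. Other related results are these.

1. Inequalities that bound one approximate independence by others are studied by Kenig (2023). They do not concern the distance to the model.
2. For two responses, each with its own regressor, a linear bound was proved by Holenstein (2009), in the language of non-signalling correlations. Lancien and Winter (2016) asked whether it extends to three parties. Holmgren and Yang (2019) showed that its intended application, parallel repetition, can fail for three parties with dependent inputs.
3. Approximate quantum Markov chains can be far from exact ones; see Sutter (2018).

Theorem 1 identifies all stable covariance graphs, and among them all those with a linear bound. The complements of the former are the sun-free members of a class of perfect graphs due to Meyniel (1976). The complements of the latter form a class studied for other reasons by Brandstädt, Dragan and Nicolai (1997). For some stable graphs, the independences must hold to an accuracy that is exponentially small in the reciprocal of the desired distance.

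Section 2 contains the definitions and the graph theory that we quote. Section 3 gives the theorem, its proof and the extension to regression graphs. Section 4 is a discussion.

## 2 Some definitions and concepts for covariance graphs

Each node $i$ of a graph $G$ with node set $N$ carries a variable $X_i$ with a non-empty finite state space. We write $P_a$ for the margin of $P$ on $a\subseteq N$, and $\|P-Q\|=\frac12\sum_x|P(x)-Q(x)|$. The *violation* of a statement $a\perp\!\!\!\perp b\mid c$ is
$$\|P_{a\cup b\cup c}-P_{a|c}P_{b|c}P_c\|.$$
Let $v(P)$ be the largest violation among the statements of the global Markov property of $G$. Let $d(P)$ be the distance from $P$ to the nearest Markov distribution on the same state spaces. Put
$$\omega_G(\delta)=\sup\{d(P):v(P)\le\delta\},$$
where the supremum is also over all finite state spaces. Then $G$ is *stable* if $\omega_G(\delta)\to0$ as $\delta\to0$. Throughout, $0<\delta\le1/2$. The constants $C,\gamma>0$ and those in $O(\cdot)$ depend only on the graph.

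A covariance graph $G$ has only dashed lines. Let $H$ be its complement. Until Corollary 1, *adjacent*, *neighbour* and *clique* refer to $H$. Two disjoint sets are *complete* to each other if every node of one is adjacent to every node of the other.

The global property requires $a\perp\!\!\!\perp b\mid c$ when every dashed path from $a$ to $b$ leaves $a\cup b\cup c$. In that case $c$ can be divided into $c_1,c_2$ with $a\cup c_1$ complete to $b\cup c_2$. Hence the global property is equivalent to
$$a\perp\!\!\!\perp b\quad\text{whenever $a$ is complete to $b$.}\tag{1}$$
By the triangle inequality, a distribution within $\varepsilon$ of one that satisfies a conditional independence violates it by at most $4\varepsilon$. For covariance graphs we therefore compute $v(P)$ from (1) alone, which affects only constants. Making the variables outside $T$ constant shows that, for induced subgraphs,
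$$\omega_{G[T]}\le\omega_G .\tag{2}$$

We need the following induced subgraphs of $H$.

- A *hole* is a chordless cycle of length at least four. It is *long* if its length is at least five.
- A *cap* is a hole with one further node adjacent to exactly two of its nodes, these being consecutive.
- A *domino* consists of two holes of length four that share one edge.
- A *sun* consists of a clique of *central nodes* $z_1,\dots,z_k$, $k\ge3$, and pairwise non-adjacent *rays* $y_1,\dots,y_k$. The ray $y_t$ is adjacent to exactly $z_{t-1}$ and $z_t$, with indices modulo $k$.

A *Meyniel graph* has no odd hole and no cap.

Write $\mathrm{nb}[x]$ for $x$ together with its neighbours. A node $y\ne x$ *dominates* $x$ if $\mathrm{nb}[x]\subseteq\mathrm{nb}[y]$. A set, possibly empty, is *nested* if one of any two of its nodes dominates the other. A nested set is a clique. A node is *simple* if its neighbours form a nested set. A *module* is a set $A$ such that each outside node is adjacent to all or none of $A$. It is *proper* if $2\le|A|<|N|$.

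A *split* is a partition $N=V_1\cup V_2\cup K$, with subsets $A_i\subseteq V_i$ that are both empty or both non-empty, such that

- the edges between $V_1$ and $V_2$ are exactly the pairs in $A_1\times A_2$;
- $K$ is a possibly empty clique, complete to $A_1\cup A_2$.

A split is an *amalgam* if $A_i\neq\emptyset$ and $|V_i|\ge2$ for both $i$. It is a *nested split* if $K$ is nested and $V_i\ne A_i$ for both $i$.

We use three published results.

**(F1)** A connected cap-free graph without an amalgam is chordal, or is a 2-connected triangle-free graph together with at most one node adjacent to all others. This is due to Conforti, Cornuéjols, Kapoor and Vušković (1999), extending Burlet and Fonlupt (1984).

**(F2)** A non-empty chordal graph without a sun has a simple node; see Farber (1983).

**(F3)** A connected bipartite graph with at least three nodes, no long hole and no domino has a node of degree one or two nodes with the same neighbours; see Bandelt and Mulder (1986).

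## 3 Stability of the Markov property

**Theorem 1.** *Let $G$ be a covariance graph with complement $H$.*

*(a) If $H$ has no long hole, cap, domino or sun, then $\omega_G(\delta)\le C\delta$.*

*(b) If $H$ has no odd hole, cap or sun, but has a long hole or a domino, then*
$$\gamma\,\delta^{2/3}\le\omega_G(\delta)\le C/\log(1/\delta).$$
*If it has a long hole, then also $\omega_G(\delta)\ge\gamma/\log(1/\delta)$.*

*(c) If $H$ has an odd hole, a cap or a sun, then $\omega_G(\delta)\ge\gamma$ for every $\delta$.*

*In particular, $G$ is stable if and only if $H$ is a sun-free Meyniel graph.*

Some examples may help before the proof. The dashed chain and the dashed cycle on four nodes belong to case (a). All longer chains and cycles belong to case (c). The triangular prism, whose complement is a hole of length six, has $\omega_G(\delta)$ of exact order $1/\log(1/\delta)$.

For the chain of five nodes, let $s$ be a list of $m$ fair bits and let $u,v$ be independent uniform positions in it. Place along the chain the variables
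$$u,\qquad (u,s(u)),\qquad s,\qquad (v,s(v)),\qquad v .$$
The independences fail only because $u=v$ with probability $1/m$. Yet no small change removes the defect. An exactly Markov distribution must give the event $u=v$ its due probability. On this event, it must also keep both readings faithful to the list about as often as it does overall. The two readings then agree too often to be independent.

### 3.1 Four ways of repairing a distribution

The first lemma is a quantitative form of the familiar gluing of consistent margins; see Vorob'ev (1962).

**Lemma 1.** *Let $P$ be a distribution on $T_1\cup\dots\cup T_r$, where the sets $T_j\setminus T_1$ are disjoint. Let $Q_j$ be distributions on $T_j$ that agree with $Q_1$ on $T_j\cap T_1$. Then some $Q$ has the margins $Q_j$ and satisfies $\|P-Q\|\le\sum_j\|P_{T_j}-Q_j\|$.*

*Proof.* Put $P'=P\cdot\min\{1,Q_1/P_{T_1},\dots,Q_r/P_{T_r}\}$. This removes mass at most $\sum_j\|P_{T_j}-Q_j\|$. The measures $R_j=Q_j-P'_{T_j}$ are non-negative and agree with $R_1$ on $T_j\cap T_1$. Take
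$$Q=P'+R_1\prod_{j\ge2}R_j(x_{T_j\setminus T_1}\mid x_{T_j\cap T_1}).\qquad\square$$

**Lemma 2.** *Let $A$ be a module. Suppose that $Q$ satisfies (1) whenever at most one of $a,b$ meets $A$, and that $\mu$ is Markov for $G[A]$. Then there is a Markov $Q'$ with*
$$Q'_A=\mu,\qquad Q'_{N\setminus A}=Q_{N\setminus A},\qquad\|Q-Q'\|\le\|Q_A-\mu\|.$$
*Consequently $\omega_G\le2\omega_{G/A}+\omega_{G[A]}$, where $G/A$ keeps just one node of $A$.*

*Proof.* Change $X_A$ by a maximal coupling of $Q_A$ and $\mu$, using only $X_A$ and independent randomness. Let $a$ be complete to $b$.

If neither set meets $A$, nothing changes. If only $a$ meets $A$, then $a\cup A$ is complete to $b$, and this independence is preserved. If both meet $A$, then $A$ is complete to $(a\cup b)\setminus A$ and so independent of it. Together with $a\cap A\perp\!\!\!\perp b\cap A$ and $a\setminus A\perp\!\!\!\perp b\setminus A$, this gives (1).

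For the last claim, repair $P$ for $G/A$ with $X_A$ regarded as one variable, repair $P_A$ for $G[A]$, and apply the first claim. $\square$

**Lemma 3.** *For a nested split, let $T_1=V_1\cup K\cup A_2$ and $T_2=V_2\cup K\cup A_1$. These are proper subsets of $N$, and*
$$\omega_G(\delta)\le C\{\delta+\omega_{G[T_1]}(\delta)+\omega_{G[T_2]}(\delta)\}.$$

*Proof.* Let $v(P)\le\delta$, and write $\varepsilon$ for the expression in braces. Choose Markov distributions $Q_i$ on $T_i$ within $\varepsilon$ of $P_{T_i}$.

The set $A_1$ and each single node of $K$ are modules of $H[T_2]$, and $A_2$ is a module of $H[T_1]$. By Lemma 2, changes of size $O(\varepsilon)$ make $Q_1$ and $Q_2$ agree on each of these sets. The sets are pairwise complete, hence jointly independent under both distributions. So $Q_1$ and $Q_2$ now agree on $T_1\cap T_2=A_1\cup A_2\cup K$.

Number the nodes of $K$ so that $\mathrm{nb}[k_1]\subseteq\dots\subseteq\mathrm{nb}[k_r]$. Put
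$$Z_j=\mathrm{nb}[k_j]\setminus\{k_j,\dots,k_r\},\qquad Z_{r+1}=N.$$
We construct distributions $R_j$ on $Z_j$, within $O(\varepsilon)$ of $P_{Z_j}$, that agree with $Q_i$ on $Z_j\cap T_i$.

Lemma 1 gives $R_1$. Given $R_j$, adjoin $k_j$ independently, with its margin under $Q_1$. Since $k_j$ is complete to $Z_j$, the result agrees with both $Q_i$ and is within $O(\varepsilon)$ of the margin of $P$. Moreover,
$$Z_{j+1}\cap T_1\cap T_2\subseteq Z_j\cup\{k_j\}\subseteq Z_{j+1}.$$
Lemma 1 therefore applies to the three sets $Z_j\cup\{k_j\}$, $Z_{j+1}\cap T_1$, $Z_{j+1}\cap T_2$, and gives $R_{j+1}$.

Let $Q=R_{r+1}$. Under $Q$, the variables $X_{Z_j},X_{k_j},\dots,X_{k_r}$ are jointly independent. So each node of $K$ is independent of the set of its neighbours.

Now let $a$ be complete to $b$. If $a\cup b$ lies in $T_1$ or $T_2$, then (1) holds. Otherwise $a\cup b$ contains a node of $V_1\setminus A_1$ and a node of $V_2\setminus A_2$. They are non-adjacent, so both lie in $a$, say. Then $b\subseteq K$. Each node of $b$ is independent of the rest of $a\cup b$, and (1) follows. $\square$

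The fourth repair is the source of the logarithm. It moves slowly from $P$ to a product distribution as one approaches the cells where $P$ is deficient. The function $h$ below is built by the iteration of Rubio de Francia (1984).

**Lemma 4.** *If $H$ is bipartite, then $\omega_G(\delta)\le C/\log(1/\delta)$.*

*Proof.* Let $U,V$ be the two classes, let $v(P)\le\delta$, and put $L=\log(1/\delta)$ and $r=2^{|U|}$. For $a\subseteq U$, let $n(a)$ be the set of nodes of $V$ adjacent to all of $a$, with $n(\emptyset)=V$. Put $F_a=a\cup n(a)$. Property (1) says that $a\perp\!\!\!\perp n(a)$ for every $a$. The distribution $M=P_U\otimes P_V$ satisfies $\|P_{F_a}-M_{F_a}\|\le\delta$. We work on its support, which contains that of $P$.

*Step 1: small relative errors in all cells.* As in Lemma 1, there is a measure $P'\le P$ of mass at least $1-r\delta$ with $P'_{F_a}\le M_{F_a}$ for all $a$. Put
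$$d_a=1-P'_{F_a}/M_{F_a},\qquad\mu=P'+M.$$
Then $0\le d_a\le1$, $\mu_{F_a}\le2M_{F_a}$ and $\int d_a\,d\mu\le2r\delta$.

Let $E_a$ denote conditional expectation given $X_{F_a}$ under $\mu$. Define
$$T=\frac1r\sum_aE_a,\qquad h=\sum_{j\ge0}2^{-j}T^j\Big(\delta+\sum_ad_a\Big),\qquad h_a=E_ah.$$
Then $\int h\,d\mu=O(\delta)$, $h_a\ge d_a$, and $h\ge Th/2\ge h_a/(2r)$. Since $\log^+t\le t$, it follows that
$$E_a|\log h-\log h_a|\le1+\log(2r).\tag{3}$$

Let $\phi(t)=\min\{1,(2/L)\log^+(1/t)\}$ and
$$R=\phi(h)P'+\{1-\phi(h)\}M.$$
Since $\phi(h)=1$ where $h\le\sqrt\delta$, Markov's inequality gives $\|R-P\|=O(\sqrt\delta)$. Next,
$$R-M=\phi(h_a)(P'-M)+\{\phi(h)-\phi(h_a)\}(P'-M).$$
The $F_a$-margin of the first term is $-\phi(h_a)d_aM_{F_a}$, and $\phi(h_a)d_a\le(2/L)\,d_a\log(1/d_a)\le1/L$. The function $\phi$ is $(2/L)$-Lipschitz in $\log t$, so (3) bounds the margin of the second term by $O(1/L)M_{F_a}$. Hence, cell by cell,
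$$|R_{F_a}-M_{F_a}|\le\eta M_{F_a}\quad\text{for all }a,\qquad\eta=O(1/L).\tag{4}$$

*Step 2: exact independence.* Give each node of $U$ an extra state $*$. From now on $R_{F_a}$ denotes the margin restricted to values without $*$.

Treat the sets $a\subseteq U$ one at a time, in order of decreasing size. For the current $a$, put $g=1+\eta-R_{F_a}/M_{F_a}\in[0,2\eta]$. Add to $R$ the measure $gM$, with all coordinates in $U\setminus a$ replaced by $*$. This makes $R_{F_a}$ a multiple of $M_{F_a}$. It changes $R_{F_{a'}}$ only for $a'\subseteq a$, and then by at most $2\eta M_{F_{a'}}$. So the sets already treated are unaffected, and we continue with $3\eta$ in place of $\eta$ in (4).

The total mass added is $O(1/L)$. Normalise the result to a distribution $Q$. Then $Q_V=P_V$. For $a'\subseteq a$ we have $n(a)\subseteq n(a')$, so every event $\{X_{a'}=x_{a'}\}$ without $*$ is independent of $X_{n(a)}$. The indicators of these events span all functions of $X_a$. Hence $Q$ is Markov. Finally, merge $*$ with an ordinary state at each node. This preserves (1) and does not increase the distance to $P$. $\square$

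### 3.2 A decomposition of sun-free Meyniel graphs

The next result shows that Lemmas 2 to 4 suffice.

**Proposition 1.** *A sun-free Meyniel graph is bipartite, has a proper module, or has a nested split.*

The *anticomponents* of a set $D$ are the connected components of $G[D]$. Call $D$ a *join* if it has at least two anticomponents and each has at least two nodes. The *hub* $K$ of $D$ is the set of outside nodes adjacent to all of $D$.

A *core* is a set $D$, divided into non-empty *parts*, such that every component of $H-D-K$ has neighbours in at most one part, and one of the following holds.

- **Type J.** $D$ is a join, and its parts are its anticomponents.
- **Type B.** The parts are the vertices of a 2-connected bipartite graph with at least four vertices. Parts that are adjacent in this graph are complete to each other, and there are no other edges between parts.

In either type, no node of $D$ is adjacent to all the others. Also,
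$$\text{a node that dominates }x\in D\text{ lies in the part of $x$ or in the hub.}\tag{5}$$
Indeed, such a node outside $D$ has neighbours in two parts, so it lies in the hub. A node in another part misses some neighbour of $x$: one in its own part for type J, and $x$ itself or one in a third part for type B.

Say that $H$ is an *expansion* of a graph $H_1$ at a node $m$ if it arises by replacing $m$ with a set $S$, as follows. The nodes of a non-empty set $A\subseteq S$ have the same neighbours outside $S$ as $m$ had. All neighbours of $S\setminus A$ outside $S$ dominate $m$ in $H_1$.

**Lemma 5.** *In an expansion, a core of $H_1$ gives a core of $H$ of the same type. Its parts and hub are obtained by replacing $m$, where it occurs, with $A$.*

*Proof.* The conditions on the parts are preserved, so it remains to locate the nodes of $S$.

If $m$ lies in a part, then by (5) the set $S\setminus A$ is attached only to the enlarged part and the hub. If $m$ lies in the hub, so do all nodes that dominate it, and $S\setminus A$ is attached only to the enlarged hub. Otherwise $m$ lies in a component outside the core and hub. Every outside neighbour of $S$ was a neighbour of $m$, so no new part is reached from this component. $\square$

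**Lemma 6.** *Let $H$ be a Meyniel graph. Let $F$ be an induced subgraph that is a long hole, or consists of two holes sharing just one edge and its ends. Then a core of type B contains the nodes of $F$ in distinct parts.*

*Proof.* We use induction on $|N|$ and may assume that $H$ is connected. If there is no amalgam, (F1) gives a 2-connected triangle-free graph containing $F$. It is bipartite because there is no odd hole. Take its nodes as the parts.

Now suppose that there is an amalgam. We claim that, after exchanging the sides if necessary,
$$F\subseteq V_1\cup K\cup\{m\}\quad\text{for some }m\in A_2.$$
This is clear unless $F$ meets both $V_1$ and $V_2$, so assume that it does.

Suppose that no edge of $F$ crosses between $V_1$ and $V_2$. Then the clique $F\cap K$ separates $F$, so it is the common edge of two holes. One of these lies in $V_1\cup K$ and avoids $A_1$, as it has no triangle. Any node of $A_2$ makes it a cap, which is impossible.

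Thus some edge crosses, and $F$ avoids $K$ because it is triangle-free. Suppose that $F$ has at least two nodes in each $A_i$. Then the crossing edges are exactly those of a 4-cycle, which is one of the two holes. The other hole crosses exactly once, which is impossible. Hence $F$ has just one node $m$ in $A_2$, say. As $F$ is 2-connected, it has no other node in $V_2$. This proves the claim.

The graph $H$ is an expansion at $m$ of the smaller graph $H[V_1\cup K\cup\{m\}]$. Apply induction and Lemma 5. $\square$

**Lemma 7.** *A non-empty sun-free Meyniel graph has a simple node or a core with a nested hub.*

*Proof.* We use induction on the number of holes. If there is none, (F2) applies.

*Step 1: choice of a core.* Among all joins and all cores of type B, choose a set $D$ of largest size. One exists, since a hole of length four is a join and Lemma 6 applies to a long hole. The hub $K$ of $D$ is a clique, for otherwise two non-adjacent nodes of $K$ would extend $D$ to a larger join.

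Suppose that $D$ is a join. By maximality,
$$\text{no node outside }D\cup K\text{ is complete to an anticomponent of }D.\tag{6}$$
We show that $D$ is a core of type J. If not, take a shortest path $w_1,\dots,w_s$ in $H-D-K$ whose ends have neighbours in different anticomponents $A,A'$. By (6), there are non-adjacent $a,a'\in A$ with $w_1$ adjacent to $a$ but not to $a'$. Choose $b,b'\in A'$ in the same way for $w_s$.

If $s=1$, these five nodes form a cap. If $s\ge2$, the path and $a,a',b,b'$ induce two holes sharing the edge $ab$. Lemma 6 places their nodes in distinct parts of a core $D'$ with hub $K'$. Every node of $D$ is adjacent to both $a,a'$ or to both $b,b'$, so $D\subseteq D'\cup K'$. Each anticomponent of $D$ contains a non-neighbour of $w_1$ and therefore meets $D'$. Since $K'$ is complete to $D'$, the whole anticomponent lies in $D'$. Thus $D'$ is larger than $D$, a contradiction.

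So $D$ is a core, and (6) holds if it is of type J. If $K$ is nested, we are done. Assume that it is not.

*Step 2: a Meyniel graph with fewer holes.* Let $D_1,\dots,D_r$ be the parts. Let $W_i$ consist of $D_i$ and the components of $H-D-K$ attached to it. Let $W_0$ be the union of the remaining components, and put $D_0=\emptyset$.

Form $H^\circ$ by deleting all edges between different parts and adding a node $m$ adjacent to $D\cup K$. Every node of $K$ dominates $m$, and the clique $K\cup\{m\}$ separates the sets $W_i$ from each other. Call $H_i=H^\circ[W_i\cup K\cup\{m\}]$ a *piece*.

For $i\ge1$, let $B_i$ be the union of the parts that are complete to $D_i$ in $H$, and put $B_0=D$. Replacing $m$ by a fixed node of $B_i$ identifies $H_i$ with an induced subgraph of $H$. Moreover, $H$ is an expansion of $H_i$ at $m$, with $A=B_i$.

Every hole of $H^\circ$ lies in a piece $H_i$ and has at least two nodes in $W_i$. The corresponding hole of $H$ has at most one node outside $W_i\cup K$. So this correspondence is injective. It misses any hole in $D$ that has at least two nodes outside each part, and both types of core contain such a hole. Hence $H^\circ$ has fewer holes than $H$, and it has no odd hole.

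Suppose that a hole in $H_i$ belongs to a cap of $H^\circ$. The further node lies outside $H_i$, so its two neighbours on the hole lie in $K\cup\{m\}$. A hole cannot contain both $m$ and a node that dominates it. So both neighbours lie in $K$, and the hole contains no other node of $D_i\cup K\cup\{m\}$. But then $m$ makes a cap inside $H_i$, which is impossible. Thus $H^\circ$ is a Meyniel graph.

*Step 3: $H^\circ$ has no sun.* Suppose that it has one. The central clique $J$ lies in a piece $H_i$, and some ray lies outside this piece. Its two central neighbours lie in $K\cup\{m\}$. No central node dominates another, so $m\notin J$ and $|J\cap K|\ge2$. Nor is $m$ a ray, since it would have the same two central neighbours as that outside ray.

As $H$ has no sun, the sun must meet two different parts. It therefore has a ray $y\in D\setminus D_i$, and $J\cap K$ consists of the two neighbours $k,k'$ of $y$. Every other ray lies in $W_i\setminus D_i$. Hence some central node $z^*$ lies in $D_i$.

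If $D$ is of type B, replace $y$ by a node from another part that has no edge to $D_i$ in $H$. This gives a sun in $H$, a contradiction.

If $D$ is of type J, let $a\in D_i\setminus\{z^*\}$ be non-adjacent to $z^*$. We show that $a$ can replace $z^*$ in the sun. The argument takes place in $W_i\cup K$, where $H$ and $H^\circ$ agree.

The node $a$ is adjacent to $k$ and $k'$. Going round the central cycle from $z^*$ in both directions, stop at the first neighbours of $a$. If $a$ were adjacent to none of the rays on this arc, then the arc, its rays and $a$ would form a sun. So $a$ is adjacent to a ray $p$ that has a central neighbour $z$ not adjacent to $a$.

Choose $w\in\{k,k'\}$ non-adjacent to $p$. Then $a,p,z,w$ is a hole. Since there is no cap, $a$ is adjacent to every central node that is not adjacent to $p$. Let $p'$ be the other ray at $z$, and let $z'$ be its other central neighbour. Then $a,p,z,z'$ is a hole, and $p'$ must be adjacent to $a$ to avoid a cap. Repeating the argument with $p'$ shows that $a$ is adjacent to all central nodes except $z$. Thus $z=z^*$.

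Suppose that $a$ is adjacent to a third ray $q$, and take a central neighbour $z''$ of $q$. It misses one of $p,p'$, say $p$. Then $q$ makes a cap with the hole $a,p,z^*,z''$. This contradiction shows that $a$ can replace $z^*$, with the same rays.

Since $D_i$ is an anticomponent, repeated replacement shows that $p$ is complete to $D_i$. This contradicts (6).

*Step 4: return to $H$.* First note that domination between nodes of $W_i\cup K$ carries over from $H^\circ$ to $H$. The only nodes that gain neighbours are those of $D_i$, which gain $B_i$. A node that dominates one of them in $H^\circ$ is adjacent to $m$, so it lies in $D_i\cup K$ and is complete to $B_i$ in $H$. In particular, $K$ is not nested in $H^\circ$.

By induction, $H^\circ$ has a simple node or a core with a nested hub. A simple node cannot lie in $D\cup\{m\}$, since these nodes are complete to $K$. It cannot lie in $K$, since $D$ is not a clique. So it lies in some $W_i\setminus D_i$, and it is also simple in $H$.

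Finally, let $D'$ be a core of $H^\circ$ with nested hub $K'$. Then $m\notin K'$, for otherwise $K\subseteq K'$. If the clique $K\cup\{m\}$ met two parts of $D'$, then $m$ would lie in $D'$ and be dominated from another part, contrary to (5). So it meets at most one part.

Removing a clique from one part leaves either type of core connected. Therefore $D'\cup K'$ lies in a single piece $H_i$, and $D'$ is a core of $H_i$. Lemma 5 turns it into a core of $H$ with the same hub $K'$, which is still nested. $\square$

*Proof of Proposition 1.* Assume that $|N|\ge3$ and that there is no proper module. Apply Lemma 7.

Let $x$ be a simple node. It is not adjacent to all others, since $H$ would then be a clique. So $V_1=\{x\}$, with its neighbours as $K$ and $A_1=A_2=\emptyset$, gives a nested split.

Now let $D$ be a core with nested hub $K$, and use the notation of Step 2. If $W_i\ne D_i$ for some $i\ge1$, take
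$$V_1=W_i,\qquad A_1=D_i,\qquad V_2=N\setminus(W_i\cup K),\qquad A_2=B_i.$$
Here $V_2\ne A_2$, since otherwise $B_i$ would be a proper module. So this is a nested split. If $W_i=D_i$ for all $i\ge1$, then $D$ and its parts are modules. Hence $D=N$ and all parts are single nodes, so that $H$ is bipartite. $\square$

### 3.3 Distributions that resist repair

In each construction, $Q$ is a Markov distribution with the same single-node margins as $P$, and $\varepsilon=\|P-Q\|$. By Lemma 2 for single nodes, such a $Q$ exists with $\varepsilon\le(|N|+1)\,d(P)$. It therefore suffices to bound $\varepsilon$ from below.

When a cycle of $H$ is given, call a node $x$ on it *sound* if the values at its two neighbours on the cycle form a pair of positive $P$-probability. The key fact is:
$$\text{under $Q$, the event that $x$ is unsound has probability at most $\varepsilon$, and $X_x$ is independent of that pair.}\tag{7}$$

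**Lemma 8.** *If $H$ is an odd hole, or a cap whose hole is even, then $\omega_G(\delta)\ge\gamma$.*

*Proof.* The graph is a cycle $0,1,\dots,2k$, with $k\ge2$, whose only possible chord joins $1$ and $2k$. With $s,u,v$ as in the example above, put
$$X_0=s,\qquad X_1=v,\qquad X_{2k}=u,$$
$$X_2=X_4=\dots=X_{2k-2}=(u,s(u)),\qquad X_3=X_5=\dots=X_{2k-1}=(v,s(v)).$$
Each of the nodes $0,1,2k$ is independent of the set of its neighbours. Every statement of (1) not implied by this compares a function of $(u,s(u))$ with a function of $(v,s(v))$. Hence $v(P)\le1/m$.

For $j\ge1$, let $I_j$ be the position recorded in $X_j$. Under $Q$, the event $E=\{I_1=I_2\}$ has probability $1/m$. Suppose that $E$ holds and that $j$ is the first unsound node among $1,\dots,2k$. Then $I_j=I_{j-1}$ if $j\ge2$, and $I_j=I_2$ if $j=1$. By (7), this has probability at most $\varepsilon/m$ for each $j$.

If $E$ holds and all these nodes are sound, then $X_2=(I_1,X_0(I_1))=X_3$. But $X_2$ and $X_3$ are independent and uniform on $2m$ values. Thus
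$$\frac1m-\frac{2k\varepsilon}m\le\frac1{2m},$$
so $\varepsilon\ge1/(4k)$ for every $m$. $\square$

**Lemma 9.** *If $H$ is a sun, then $\omega_G(\delta)\ge\gamma$.*

*Proof.* Let the central variables $Z_1,\dots,Z_k$ be independent and uniform on $\mathbb Z_m$, with sum $S$. The variable $Y_t$ at a ray is a function from $\mathbb Z_m$ to $\mathbb Z_2$. Consider the equations
$$Y_{t+1}(Z_{t+1})=Y_t(Z_t-S)+1_{\{t=k\}},\qquad t=1,\dots,k.$$
Equation $t$ involves only the neighbours of $z_t$. If $S\ne0$, the equations concern disjoint pairs of entries, and we choose the functions uniformly subject to them. If $S=0$, the equations are contradictory, and we choose the functions uniformly without restriction.

For $S\ne0$, the pair $(Y_t,Y_{t+1})$ is uniform subject to equation $t$ alone. Hence the independence of $z_t$ from its neighbours is violated by $O(1/m)$. In any statement of (1), all rays lie on one side, so the other side consists of central nodes. Splitting these off one at a time gives $v(P)=O(1/m)$.

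Under $Q$, the event $S=0$ has probability $1/m$ and is independent of the failure of equation $t$. That failure has probability at most $\varepsilon+1/m$. Since some equation fails when $S=0$, we obtain $1\le k(\varepsilon+1/m)$. Let $m$ grow. $\square$

**Lemma 10.** *If $H$ is a domino, then $\omega_G(\delta)\ge\gamma\,\delta^{2/3}$.*

*Proof.* Write $H$ as the cycle $1,\dots,6$ with chord $14$. For $m\ge2$, take independent variables $s,u$ uniform on $\mathbb Z_m$, $h$ uniform on $\{1,\dots,m\}$, and a bit $b$ with $P(b=1)=1/m$.

Put $\tau=1$ if $b=1$ and $u=s$, and $\tau=-1$ if $b=1$ and $u=s+1$. Otherwise let $\tau$ be a fair sign. Let $h'=h+\tau$ if this lies in $\{1,\dots,m\}$, and $h'=h$ if not. Set
$$X_1=s,\qquad X_3=(s,h),\qquad X_5=(s,h'),\qquad X_4=b,\qquad X_2=X_6=(b,u).$$
The maximal statements of (1) are $1\perp\!\!\!\perp\{2,4,6\}$, $4\perp\!\!\!\perp\{1,3,5\}$, $\{1,3\}\perp\!\!\!\perp\{2,4\}$ and $\{1,5\}\perp\!\!\!\perp\{4,6\}$. The first three hold exactly. Given $b,u,s$, the variable $h'$ is uniform when $\tau$ is fair, and within $1/m$ of uniform otherwise. Hence $v(P)\le2/m^3$.

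Let a subscript indicate the node from which an entry is read. Define
$$E=\{b_2=1,\ u_2=s_3\},\qquad T=h'_5\,1_{\{b_6=1,\ u_6=s_5\}}-h_3\,1_E.$$
Then $E_QT=0$, because $2\perp\!\!\!\perp3$, $5\perp\!\!\!\perp6$, and the corresponding margins are equal.

Suppose that $E$ holds, and inspect the nodes $2,1,3,4$ in this order. According to which is the first unsound one, we have $b_2=1$, $s_1=u_2$, $s_3=u_2$ or $b_4=1$. By (7), these four cases together have probability at most $4\varepsilon/m$. Outside them $T\ge-1$, and always $T\ge-m$.

Let $\bar T$ be $T$ truncated to $[-1,1]$. Then
$$0=E_QT\ge E_Q\bar T-4\varepsilon\ge E_P\bar T-6\varepsilon=\frac{m-1}{m^3}-6\varepsilon.$$
Take the least $m\ge2$ with $2/m^3\le\delta$. $\square$

The last construction needs a graph with many sparse cuts, each close to every vertex. We obtain it by attaching signs to edges, as in the homology covers used by Arzhantseva, Guentner and Špakula (2012).

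**Lemma 11.** *If $H$ is a hole of length $2k\ge6$, then $\omega_G(\delta)\ge\gamma/\log(1/\delta)$.*

*Proof. An auxiliary graph.* For even $n\ge4$, let $\Gamma$ be the graph of cube-connected cycles. It has the $\nu=n2^n$ vertices $(x,i)\in\{0,1\}^n\times\mathbb Z_n$. Edges of colour 1 change the bit $x_i$. The edge from $(x,i)$ to $(x,i+1)$ has colour 2 for even $i$ and colour 3 for odd $i$.

Each colour class is a perfect matching. The graph is bipartite, with class indicator $\chi=\pm1$, and has diameter at most $3n$. Its colour-preserving automorphisms are transitive on vertices: use translations of $x$, rotation by two positions, and the reflection $i\mapsto1-i$.

Fix an edge $j$ of colour 1. Send one unit of flow from each vertex to the nearer end of $j$, divided equally among the shortest paths. There are no ties, and by symmetry each end receives $\nu/2$ units. For $e\ne j$, let $\varphi_j(e)$ be the net flow along $e$ from its positive to its negative end. Put $\varphi_j(j)=\nu/2$. Then $\sum_e|\varphi_j(e)|=O(n\nu)$ for each $j$. By transitivity, also $\sum_j|\varphi_j(e)|=O(n\nu)$ for each $e$.

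Let $\ell(e,j)$ be the sum of $|\varphi_j(e')|$ over all edges $e'$ within distance $k$ of $e$. Since $\Gamma$ has degree three,
$$\text{the mean of $\ell(e,j)$ over $j$, or over $e$ in one colour class, is $O(n)$ for every value of the other argument.}\tag{8}$$

Let $\tilde\Gamma$ have the vertices $\xi=(z,f)$, where $z$ is a vertex of $\Gamma$ and $f$ assigns a sign to each edge of colour 1. An edge of $\tilde\Gamma$ moves $z$ along an edge $e$ of $\Gamma$, and reverses $f(e)$ if $e$ has colour 1. We say that it lies *over* $e$, and give it the colour of $e$. The graph $\tilde\Gamma$ is again bipartite.

For an edge $\tilde e$ over $e$, put $w_j(\tilde e)=\varphi_j(e)f(j)$, with $f$ read at the positive end. Conservation of flow gives
$$\sum_{\tilde e\ni\xi}w_j(\tilde e)=\chi(z)f(j)\qquad\text{for every }\xi=(z,f).\tag{9}$$
At an end of $j$, the edge over $j$ contributes $\chi(z)f(j)\nu/2$, and the other two together contribute $\chi(z)f(j)(1-\nu/2)$. Reversing $f(j)$ shows that $w_j$ has mean zero on each colour class.

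*The distribution.* Choose independently and uniformly a vertex $\xi=(z,f)$, an edge $J$ of $\Gamma$ of colour 1, and $t\in\mathbb Z_3$. Put $\sigma=\chi(z)f(J)$ and $i^*=\min(i,3)$. Around the hole place $U_1,V_1,\dots,U_k,V_k$, where
$$U_i=\text{the edge of colour $i^*$ at }\xi,\qquad V_i=(J,\ t+i^*\sigma).$$
Each $V_i$ is independent of $\xi$. Given $U_i,J,t$, the sign $\sigma$ is fair unless $U_i$ lies over $J$. Hence $v(P)\le2/\nu\le2^{-n}$.

*The lower bound.* For $i=1,2,3$, if the node of $U_i$ is sound, its two neighbours carry a common edge $J_i$. Their second entries differ, in cyclic order, by a sign $\sigma_i$. Put $T_i=\sigma_iw_{J_i}(U_i)$ in this case, and $T_i=0$ otherwise. By (7), $E_QT_i=0$.

Suppose that all nodes are sound. Then $U_1,U_2,U_3$ meet pairwise, so they have a common vertex. The $J_i$ coincide. The three signs sum to zero modulo 3, so they are equal. By (9), $T_1+T_2+T_3=\pm1$, and the value is $1$ on the support of $P$. This event therefore contributes at least $1-2\varepsilon$ to $E_Q(T_1+T_2+T_3)$.

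Now suppose that $T_i\ne0$ and some node is unsound. Starting from $U_i$, go round the hole to the first unsound node $x$. One of $x$ and its predecessor carries $J_i$. The other carries an edge within distance $k$ of $U_i$, lying over $e$, say. Thus $|T_i|\le\ell(e,J_i)$. By (7), we may average this bound over $X_x$ with the neighbours of $x$ held fixed. By (8), the contribution of each pair $i,x$ is then $O(n\varepsilon)$ in absolute value.

Altogether $1-2\varepsilon\le O(n\varepsilon)$. Take the least even $n\ge4$ with $2^{-n}\le\delta$. $\square$

### 3.4 Proof of the theorem and extension to regression graphs

*Proof of Theorem 1.* The lower bounds follow from (2) and Lemmas 8 to 11.

For the upper bounds, use induction on $|N|$. For $|N|\le2$, we have $\omega_G(\delta)\le\delta$. If $H$ is a sun-free Meyniel graph, Proposition 1 and Lemmas 2 to 4 give $\omega_G(\delta)\le C/\log(1/\delta)$.

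In case (a), Lemma 4 is never needed. Let $H$ be bipartite with at least three nodes. If it is disconnected, it has a proper module. If it is connected, (F3) gives a proper module or a node of degree one. Such a node is simple and yields a nested split. Lemmas 2 and 3 preserve a linear bound. $\square$

For a regression graph, $v(P)$ again refers to all statements of its global Markov property.

**Corollary 1.** *Let $G$ be a regression graph.*

*(i) Each lower bound of Theorem 1 that applies to the covariance graph of a response component also holds for $G$.*

*(ii) Suppose that the context graph is chordal and that all nodes in a response component have the same parents. Then $G$ is stable if and only if all response components belong to cases (a) or (b), and then $\omega_G(\delta)\le C/\log(1/\delta)$. It has a linear bound if and only if they all belong to case (a).*

*Proof.* For (i), make all variables outside the component constant. The statements for $G$ then reduce to those of its covariance graph.

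For the upper bounds in (ii), let $v(P)\le\delta$. Generate the context nodes in an order in which the earlier neighbours of each node form a clique. Use the conditional distribution under $P$ given these neighbours. Each node adds at most $\delta$ to the error.

Next consider a response component $g$ with parent set $c$. Conditioning on $c$ instead of the whole past adds at most $\delta$. The mean over $x_c$ of $v(P_{g|x_c})$ is $O(\delta)$. Replace each $P_{g|x_c}$ by a nearest Markov distribution. In case (a), the mean cost is $O(\delta)$. In case (b), we have $v(P_{g|x_c})\le\sqrt\delta$ except with probability $O(\sqrt\delta)$, so the mean cost is $O(1/\log(1/\delta))$. The errors add over the components.

It remains to see that the resulting $Q$ is Markov. Its margin on any set closed under anteriors factorises. There is a factor for each context clique, and one for each dashed component of that set together with its parents. Each factor concerns a complete set of the augmented graph, in which nodes are joined when a path with only colliders as inner nodes connects them. Separation of $a$ and $b$ given $c$ in $G$ is equivalent to ordinary separation in the augmented graph on $a\cup b\cup c$ and its anteriors; see Richardson and Spirtes (2002, Theorem 3.18). The global property follows. $\square$

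## 4 Discussion

The equivalence of pairwise and global properties tells us which exact independences imply the others. Theorem 1 tells us, for covariance graphs, when nearly satisfying all of them places a distribution near the model. In case (a), the largest violation and the distance to the model agree up to a factor that depends only on the graph. In case (c), no tolerance on the violations gives such a guarantee for all state spaces. One must then restrict the family of distributions or assess the fit of the model as a whole.

The theorem also applies to any regression graph that is Markov equivalent to a covariance graph. Take fully coupled responses, each with its own regressor, and let the regressors be uncoupled. Replacing the arrows by dashed lines preserves the skeleton and the unshielded colliders, and hence the model; see Wermuth and Sadeghi (2012). Two such seemingly unrelated regressions give the chain of four nodes and a linear bound. Three give the complement of a sun. The distribution of Lemma 9 then satisfies all four pairwise properties exactly, since each response is independent of all the regressors. It satisfies the global property as closely as desired, and yet it stays at a fixed distance from the model. So the question of Lancien and Winter has a negative answer even for independent uniform inputs.

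Sadeghi and Wermuth (2016) point out that giving responses common regressors simplifies estimation. Corollary 1 gives a further reason for such covering models. With a chordal context graph and fully coupled joint responses, they always have a linear bound.

Some questions remain. For graphs in case (b) whose complement has no long hole, we have not determined the exact order between $\delta^{2/3}$ and $1/\log(1/\delta)$. We have not classified regression graphs with arbitrary parent sets or non-chordal context graphs. Nor have we tried to make the constants small as functions of the number of nodes.
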